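\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,framed,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\operatorname{Reg}_T}
\newcommand{\phat}{\widehat{p}}

\title{A Short Proof of the Assumption-Free Regret Bound\\ for Transductive Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qian, Rakhlin and Zhivotovskiy proved that sequential logistic regression admits regret $6d\log(eT)$ once the set of design vectors is known in advance, whatever the size of these vectors or of the comparator. The existing proofs of bounds of this type import a count of the sign patterns of hyperplanes and then transfer it from signs to probabilities. We give a proof that needs neither step. It consists of the product rule for derivatives, applied along a line and repeated $d$ times. The resulting bound is $d\log(2T)$, and it is attained by exponential weights with an explicit transductive prior that has no tuning parameters. We also recover the original bound for the original slab-expert algorithm.
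\end{abstract}

\section{Introduction}

In sequential logistic regression, round $t=1,\ldots,T$ begins with the arrival of a vector $x_t\in\R^d$. The learner announces a distribution $\phat_t$ on $\{\pm1\}$, sees the label $y_t$, and pays $-\log\phat_t(y_t)$. With $\sigma(z)=1/(1+e^{-z})$, the regret is
\[
\Reg=\sum_{t=1}^T-\log\phat_t(y_t)-\inf_{\theta\in\R^d}\sum_{t=1}^T-\log\sigma(y_t\ip{x_t}{\theta}).
\]
Since $\theta$ is unrestricted, an adversary who reveals the vectors one at a time can force linear regret \citep{foster2018}. In the \emph{transductive} setup, the learner is shown the collection $\{x_1,\ldots,x_T\}$ at the start, and only the order and the labels remain hidden. The main theorem of \citet*[Theorem 13]{qian2024} gives an algorithm for this setup such that, for all design vectors, orders and labels,
\begin{equation}\label{eq:qrz}
\Reg\le 6d\log(eT).
\end{equation}
The purpose of this paper is to prove \eqref{eq:qrz}, in the stronger form $\Reg\le d\log(2T)$, by one-variable calculus.

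\begin{framed}
\noindent Along a line in parameter space, the likelihood is a product of $T$ monotone factors. Differentiate this product, and in the $t$-th term use the $t$-th factor as the variable of integration. The likelihood is then bounded by at most $T$ integrals over $(0,1)$, in each of which the probability at one design vector has become a uniform variable. After $d$ such steps these variables determine the parameter, and the comparator has disappeared from the bound.
\end{framed}

\subsection{Contributions and structure of the paper}

\begin{itemize}
\item Section~\ref{sec:main} contains the complete proof of the regret bound (Theorem~\ref{thm:main}). It has one lemma and uses no outside results. It covers repeated and linearly dependent design vectors, adaptively chosen orders, and data for which no optimal comparator exists.
\item Section~\ref{sec:slab} is for the reader who wants \eqref{eq:qrz} for the particular algorithm of \citet{qian2024}. We derive this statement from Theorem~\ref{thm:main} and Jensen's inequality. Section~\ref{sec:main} does not depend on it.
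\end{itemize}
Two questions are left for Section~\ref{sec:future}.

\subsection{Review of related literature}

We know of three earlier routes to an assumption-free $O(d\log T)$ bound. \citet{qian2024} split the design vectors into those inside and outside a slab. They count the splittings by the Vapnik--Chervonenkis--Sauer--Shelah lemma, analyze a Gaussian prior inside the slab by a Taylor expansion and a Gaussian integral, and aggregate over slabs in a second layer. \citet{drmota2024,drmota2026} cover the class on the given design by a finite set, which gives regret about $2d\log T$ for monotone links. A version of this argument, with the clipping that it requires, appears in an appendix of \citet{qian2024}.

The third route is the simplest that we know of, and the closest to ours. \citet*[Lemma 2.2 and Theorem 4.1]{chardon2026} use hyperplane arrangements to bound the sum of \citet{shtarkov1987} by $\sum_{k\le d}\binom Tk$. Normalized maximum likelihood therefore has regret at most $d\log(eT/d)$ when $T\ge d$. In its shortest form, this route represents each label by a random threshold, bounds the Shtarkov sum by the expected number of cells of the resulting arrangement, and invokes the classical theorem on the number of cells.

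Each route thus has two parts: a combinatorial counting theorem, and a device (slabs, a cover, or random thresholds) that makes it applicable to probabilities. The proof below has neither part. A polynomial bound on the number of sign patterns comes out of it as a consequence (Corollary~\ref{cor:count}). It also gives an explicit prior in place of a normalization over $2^T$ labelings. Our bound is larger than that of \citet{chardon2026} by $d\log(2d/e)$ when $d\ge2$, so the contribution is the proof and not the rate.

Several ingredients have precedents. Specifying a prior through independent success probabilities at $d$ covariate vectors is the \emph{conditional means prior} of \citet{bedrick1996}. We choose these vectors at random from the design. \citet{dowty2014} bounds the Fisher volume of the logistic model by $\binom Td\pi^d$, also by summing over $d$-subsets and changing variables in each. Paying separately for the labels of $d$ points that determine the predictor is the idea of sample compression \citep{littlestone1986}. Finally, moving along lines that preserve the constraints already imposed is the textbook way to reach a vertex in linear programming.

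\paragraph{Notation.} Logarithms are natural, and $[T]=\{1,\ldots,T\}$. Design vectors are counted with multiplicity. The learner numbers them arbitrarily and matches each arriving vector with a copy not yet used. Our experts and their prior do not depend on this numbering, so in the analysis we number the vectors by time of arrival. A set $S\subseteq[T]$ is \emph{independent} if the vectors $(x_s)_{s\in S}$ are linearly independent, and it is a \emph{basis} if in addition $|S|=d$.

\section{Logistic Regression with a Transductive Prior}\label{sec:main}

In this section we assume that $x_1,\ldots,x_T$ span $\R^d$. Otherwise the learner works in their span, which leaves the comparator's possible losses unchanged and lowers $d$. (If all the vectors vanish, predicting $1/2$ has zero regret.)

\subsection{Background on exponential weights}

Suppose that an expert $B$ gives probability $B_t(y)$ to the label $y$ in round $t$, and let $\mu$ be a prior on experts. Exponential weights for the logarithmic loss predicts
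\begin{equation}\label{eq:ew}
\phat_t(y)=\frac{\E_{B\sim\mu}\big[B_t(y)\prod_{i<t}B_i(y_i)\big]}{\E_{B\sim\mu}\big[\prod_{i<t}B_i(y_i)\big]}.
\end{equation}
The product of these ratios at the observed labels telescopes:
\begin{equation}\label{eq:telescope}
\prod_{t=1}^T\phat_t(y_t)=\E_{B\sim\mu}\prod_{t=1}^TB_t(y_t).
\end{equation}

\subsection{Basis-experts}

Let $\cS$ be the set of bases, so that $1\le|\cS|\le\binom Td$.

\begin{definition}[Basis-expert]
For $S\in\cS$ and $u\in(0,1)^S$, let $\theta_{S,u}$ be the unique vector with
\[
\sigma(\ip{x_s}{\theta_{S,u}})=u_s\qquad\text{for all }s\in S.
\]
The basis-expert $(S,u)$ gives the label $y$ at $x_t$ probability $1/2$ if $t\in S$, and probability $\sigma(y\ip{x_t}{\theta_{S,u}})$ if $t\notin S$.
\end{definition}

\begin{algorithm}[ht]
\caption{Exponential weights over basis-experts}\label{alg:main}
\begin{algorithmic}
\Require The unordered collection of design vectors.
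\State Let $\mu$ draw $S$ uniformly from $\cS$ and then $u$ uniformly from $(0,1)^S$.
\For{$t=1,\ldots,T$}
\State Receive $x_t$, predict according to \eqref{eq:ew}, and observe $y_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every sequence $(x_t,y_t)_{t=1}^T$ in $\R^d\times\{\pm1\}$ and every $\theta^\star\in\R^d$, Algorithm~\ref{alg:main} satisfies
\[
-\sum_{t=1}^T\log\phat_t(y_t)\le-\sum_{t=1}^T\log\sigma(y_t\ip{x_t}{\theta^\star})+d\log(2T).
\]
\end{theorem}

Taking the infimum over $\theta^\star$ gives \eqref{eq:qrz}, whether or not the infimum is attained. The bound holds for each realized sequence, so the order and the labels may be chosen adaptively. The constant in front of $d\log T$ cannot be lowered \citep{drmota2026,chardon2026}.

For the proof, fix the sequence and write
\[
P_S(\theta)=\prod_{t\notin S}\sigma(y_t\ip{x_t}{\theta}),\qquad S\subseteq[T],
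\]
for the likelihood of the labels outside $S$. The following lemma performs one of the $d$ steps.

\begin{lemma}\label{lem:line}
Let $S\subseteq[T]$ and $\theta\in\R^d$, and let $v\ne0$ be orthogonal to $x_s$ for all $s\in S$. Then
\[
P_S(\theta)\le\sum_{t:\,\ip{x_t}{v}\ne0}\ \int_0^1P_{S\cup\{t\}}(\theta^{t,u})\,du,
\]
where $\theta^{t,u}$ is the point of the line $\theta+\R v$ at which $\sigma(\ip{x_t}{\theta^{t,u}})=u$.
\end{lemma}

\begin{proof}
The set $J=\{t:\ip{x_t}{v}\ne0\}$ is disjoint from $S$, and it is nonempty because the design spans $\R^d$. The function $f_t(r)=\sigma(y_t\ip{x_t}{\theta+rv})$ is a monotone bijection from $\R$ onto $(0,1)$ if $t\in J$, and is constant otherwise. Hence $f=\prod_{t\notin S}f_t$ tends to zero at one end of the line at least, and the product rule gives
\[
P_S(\theta)=f(0)\le\int_\R|f'(r)|\,dr\le\sum_{t\in J}\int_\R P_{S\cup\{t\}}(\theta+rv)\,|f_t'(r)|\,dr.
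\]
In the $t$-th integral substitute $u=\sigma(\ip{x_t}{\theta+rv})$, which equals $f_t(r)$ or $1-f_t(r)$ according to the sign of $y_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every independent $S$ with $|S|<d$, fix a vector $v_S\ne0$ orthogonal to $(x_s)_{s\in S}$. Apply Lemma~\ref{lem:line} to $P_\emptyset(\theta^\star)$, then to each resulting integrand, and so on, $d$ times in all, always with $v=v_S$ for the current set $S$.

Each step adds to $S$ an index $t$ with $\ip{x_t}{v_S}\ne0$, so $S$ stays independent. The step makes $\sigma(\ip{x_t}{\theta})$ equal to a new integration variable $u_t$. It preserves the earlier equalities $\sigma(\ip{x_s}{\theta})=u_s$, because $\theta$ moves along $v_S$. After $d$ steps, therefore, $S$ is a basis and the parameter is $\theta_{S,u}$. A given basis can be built in at most $d!$ orders, so
\[
P_\emptyset(\theta^\star)\le d!\sum_{S\in\cS}\int_{(0,1)^S}P_S(\theta_{S,u})\,du
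=d!\,|\cS|\,2^d\prod_{t=1}^T\phat_t(y_t)\le(2T)^d\prod_{t=1}^T\phat_t(y_t).
\]
The equality is \eqref{eq:telescope}, since the expert $(S,u)$ gives the label sequence probability $2^{-d}P_S(\theta_{S,u})$. The last inequality is $d!\binom Td\le T^d$. Taking logarithms proves the theorem.
\end{proof}

The proof used neither convexity nor curvature of the loss. It applies unchanged to any continuously differentiable increasing bijection $\sigma:\R\to(0,1)$, with the label $-1$ receiving probability $1-\sigma$. The probit link is one example.

\section{Revisiting Slab-Experts}\label{sec:slab}

\citet{qian2024} state \eqref{eq:qrz} for the following algorithm. Put $\alpha=T^{-3}$. Each $\theta\in\R^d$ defines a set $K=\{t:|\ip{x_t}{\theta}|\le T\}$ and a \emph{slab-expert}. In rounds outside $K$, this expert gives probability one to the sign of $\ip{x_t}{\theta}$. On the rounds in $K$, it runs \eqref{eq:ew} over the logistic predictors $\sigma(y\ip{x_t}{w})$, with the Gaussian prior
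\[
\nu_K(dw)\propto\exp\Big(-\alpha\sum_{t\in K}\ip{x_t}{w}^2\Big)\,dw.
\]
We take $\nu_K$ on $V_K=\operatorname{span}\{x_t:t\in K\}$, so that it is also defined when $V_K\ne\R^d$. The algorithm runs \eqref{eq:ew} with the uniform prior on the distinct slab-experts.

\begin{proposition}\label{prop:slab}
The slab-expert algorithm satisfies $\Reg\le5d\log(eT)$ for every sequence.
\end{proposition}

The form of this algorithm calls for counting the experts and comparing with one of them, as its authors do. Theorem~\ref{thm:main} supplies the count. For the comparison we use the Gaussian change of measure of \citet{kakade2004}, for which the Lipschitz property of the loss is enough.

\begin{corollary}\label{cor:count}
Given $z_1,\ldots,z_n\in\R^m$, at most $(2n)^m$ labelings $y\in\{\pm1\}^n$ admit a vector $\theta$ with $y_i\ip{z_i}{\theta}>0$ for all $i$.
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg:main} on $z_1,\ldots,z_n$ in this order. The products $\prod_i\phat_i(y_i)$ sum to one over all labelings. For a labeling as in the statement, the likelihood of $c\theta$ tends to one as $c\to\infty$, so by Theorem~\ref{thm:main} its product is at least $(2n)^{-m}$.
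\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slab}]
A slab-expert is determined by which of the $2T$ inequalities $\pm\ip{x_t}{\theta}>T$ hold. For $c$ slightly larger than $T$, the inner products of $(\theta,c)$ with the vectors $(\pm x_t,-1)\in\R^{d+1}$ are all nonzero, and their signs record exactly this information. By Corollary~\ref{cor:count} there are at most $(4T)^{d+1}$ slab-experts. By \eqref{eq:telescope}, the loss of the algorithm exceeds that of any one of them by at most $(d+1)\log(4T)$.

Write $L_I(\theta)=-\sum_{t\in I}\log\sigma(y_t\ip{x_t}{\theta})$. It suffices to compete with vectors $\theta^\star$ such that $L_{[T]}(\theta^\star)\le L_{[T]}(0)=T\log2$. Since $-\log\sigma(z)\ge-z$, such a vector has $y_t\ip{x_t}{\theta^\star}>-T$ for all $t$. Its slab-expert therefore suffers no loss outside its set $K$. On $K$, by \eqref{eq:telescope}, it suffers $-\log\E e^{-L_K(w)}$, where $w\sim\nu_K$.

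Equip $V_K$ with the norm $|w|^2=\sum_{t\in K}\ip{x_t}{w}^2$, let $k=\dim V_K\le d$, and let $a$ be the Euclidean projection of $\theta^\star$ onto $V_K$. Then $L_K(a)=L_K(\theta^\star)$, $\alpha|a|^2\le1$, $\E w=0$ and $\E|w|^2=k/(2\alpha)$. Moreover, $L_K$ is $\sqrt T$-Lipschitz in this norm, because $\log\sigma$ is $1$-Lipschitz. With $\varepsilon=T^{-2}$, the substitution $w\mapsto a+\varepsilon w$ and Jensen's inequality give
\begin{align*}
-\log\E e^{-L_K(w)}
&=k\log\frac1\varepsilon-\log\E\exp\big(-L_K(a+\varepsilon w)-\alpha|a+\varepsilon w|^2+\alpha|w|^2\big)\\
&\le k\log\frac1\varepsilon+L_K(a)+\varepsilon\sqrt T\,\E|w|+\alpha|a|^2-\alpha(1-\varepsilon^2)\,\E|w|^2\\
&\le L_{[T]}(\theta^\star)+2d\log T+\sqrt{d/2}+1.
\end{align*}
Hence $\Reg\le(d+1)\log(4T)+2d\log T+\sqrt{d/2}+1\le4d\log T+5d\le5d\log(eT)$.
\end{proof}

\section{Directions of Future Research}\label{sec:future}

\begin{itemize}
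\item Given $S$, the vector $\theta_{S,u}$ has density proportional to $\prod_{s\in S}\sigma'(\ip{x_s}{\theta})$. The numerator and denominator of each prediction of Algorithm~\ref{alg:main} are thus sums of at most $\binom Td$ integrals of log-concave functions on $\R^d$. We do not know whether the predictions can be approximated in time polynomial in both $d$ and $T$.
\item Lemma~\ref{lem:line} relies on each predicted probability being monotone along lines. It would be useful to identify nonlinear classes in which a suitable family of curves can play the same role.
\end{itemize}

\end{document}
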